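# FALSE APPROXIMATE ZEROS OF POLYNOMIALS UNDER QUADRATICALLY CONVERGENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chen calls a point an approximate zero for an iteration $z+M(f(z),f'(z))$ if the residuals along its orbit show precision doubling from the first step on. We ask for how many steps the doubling must be observed, at a fixed level, to guarantee an approximate zero of an arbitrary complex polynomial of degree at most $d$. For Newton's method the answer is $d+O(1)$, and exactly $d-1$ at levels up to $e^{-8}$. The other algorithms covered by Chen's first theorem are given by nonlinear entire functions of $f/f'$. If this function is a polynomial, the answer has order $d^{3/2}$. Otherwise no finite number of steps suffices. In the polynomial case, $d^{3/2}$ is also the worst-case order of the number of steps that a true approximate zero of fixed level needs to meet Chen's condition or reach a zero. No improvement of the constant in that condition lowers this order.

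## 1. INTRODUCTION

When the residuals of an iteration fall with doubling precision for several steps, one usually concludes that a zero has been found. This can be a mistake. Newton's method for $f(z)=(z^2-t^2)(z-1)$, with $t\ne0$ small, takes $z_0=1/2$ to $z_1=4t^2/(1+4t^2)$. The residual drops from about $1/8$ to about $|t|^2$, but the next iterate is near $1/9$. We determine how long such false convergence can last.

The rigorous alternative to watching residuals is a point estimate. Put
$$\beta_f(z)=\left|\frac{f(z)}{f'(z)}\right|,\qquad \gamma_f(z)=\sup_{k\ge2}\left|\frac{f^{(k)}(z)}{k!\,f'(z)}\right|^{1/(k-1)}.$$
Smale [13] proved that Newton's method converges quadratically from $z$ if $\gamma_f(z)\beta_f(z)<0.1307$. Wang and Han [14] obtained convergence up to $3-2\sqrt2$. Chen [2] treated general analytic algorithms $z+M(f(z),f'(z))$, using a definition of approximate zero and a constant $K_M$ that are recalled in §2.

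**Theorem (Chen [2, Corollary 1]).** *If $K_M<\infty$, there is a number $t_M>0$ such that $z$ is an approximate zero of $f$ with respect to $M$ whenever*
$$(\gamma_f(z)+1)\,\beta_f(z)<t_M. \tag{1.1}$$

In his experiments, (1.1) detects only a small part of the true region of approximate zeros. He asks for better bounds, and also whether Newton's method is optimal in his class in the sense of having the largest regions.

Since Chen's definition is forward invariant, the gap between (1.1) and the true region can be measured by the number of steps that an approximate zero needs before it satisfies (1.1). Since the definition involves only residuals, one can also try to dispense with $\gamma_f$ by checking finitely many of its inequalities. For polynomials of degree $d$ and Chen's example $M(u,v)=-u/v+u^2/v^2$, we show that both numbers of steps have worst-case order $d^{3/2}$. For Newton's method, with Smale's condition in place of (1.1), both are $d+O(1)$. We do not compare the sizes of regions, but we obtain a different optimality statement: for large $d$ and small levels, Newton's method needs strictly fewer checks than any other algorithm in the class.

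The closest earlier results are those of Smale [12] and Kim [7], who certify a point by comparing its residual with the critical values of $f$. We use their tools from univalent function theory. Schleicher [10] gives a stopping criterion in terms of distances to the zeros, and [8] gives one based on the observed order of convergence and a bound on $f''$. Giusti, Lecerf, Salvy and Yakoubsohn [5] analyze temporary quadratic convergence of Schröder's iteration to a cluster of zeros. Cucker [3] studies approximate zeros in connection with condition numbers. Our upper bounds need no information about $f$ except its degree. We know of no earlier bounds of this kind, upper or lower.

## 2. NOTATIONS AND STATEMENTS OF THE RESULTS

As in [2], an *algorithm* is an analytic function on $\mathbb C\times(\mathbb C\setminus\{0\})$ of the form
$$M(u,v)=-\frac uv+\sum_{k\ge2}c_k(v)u^k. \tag{2.1}$$
It defines the iteration $I_f(z)=z+M(f(z),f'(z))$. We write $z^+=I_f(z)$ and $z_k=I_f^k(z_0)$. Every zero of $f$ is regarded as a fixed point, and $I_f$ is undefined at the other critical points of $f$. Newton's method is $N(u,v)=-u/v$, and its iteration is written $N_f$. Throughout, $f$ is a nonconstant complex polynomial and arithmetic is exact.

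Chen's constant is $K_M=\sup_{v\neq0}|v|\tau_M(0,v)$, where
$$\tau_M(u,v)=\sup_{j+k\ge1}\left|\frac{\partial_u^j\partial_v^kM(u,v)}{j!\,k!}\right|^{1/(j+k)}.$$
It is finite exactly when $M(u,v)=m(u/v)$ for an entire function $m$. Indeed, if $K_M<\infty$, then $|v^kc_k(v)|\le K_M^k$, so $v^kc_k(v)$ is constant by Liouville's theorem. Conversely, if $M=m(u/v)$, homogeneity gives $|v|\tau_M(0,v)=\tau_M(0,1)<\infty$.

**Definition.** Let $0<a<1$. A point $z_0$ *passes the $n$-step test at level $a$* if $z_1,\dots,z_n$ are defined and
$$|f(z_{k+1})|\le a^{2^k}|f(z_k)|,\qquad 0\le k<n.$$
It is an *approximate zero of level $a$* if it passes for all $n$, and an *approximate zero* if this holds for some level. Let $\nu_M(d,a)$ be the least $n$ such that, for every $f$ of degree at most $d$, every point passing the $n$-step test at level $a$ is an approximate zero. If there is no such $n$, put $\nu_M(d,a)=\infty$.

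*Remark.* Chen requires $|f(z_{n+k})|\le a_k^{2^n-1}|f(z_k)|$ for all $n,k\geq0$, with $a_0<1$ and $0<a_{k+1}\le a_k^2$. The two definitions agree: take $n=1$ in one direction and $a_k=a^{2^k}$ in the other.

A step $z\mapsto z^+$ is *$\varepsilon$-fast* if $|f(z^+)|\le\varepsilon|f(z)|$. We always take $0<\varepsilon<1$. If the step is $\varepsilon$-fast and $z^+$ is an approximate zero of level $b$, then $z$ is one of level $\max\{\varepsilon,\sqrt b\}$. Thus a point passing the $n$-step test is an approximate zero as soon as one of $z_0,\dots,z_n$ is.

Let $\kappa(a)$ be the least integer $k\ge0$ with $a^{2^k}\le e^{-8}$. For example, $\kappa(1/2)=4$.

**Theorem 1.** *For Newton's method and $d\ge2$,*
$$d-1\le\nu_N(d,a)\le d-1+\kappa(a).$$
*More precisely:*

(a) *If $\deg f\le d$ and the first $d-1$ steps from $z_0$ are $e^{-8}$-fast, then $z_{d-1}$ is an approximate zero of level $1/3$. Moreover, $z_{d-1}$ is a zero or satisfies $\gamma_f\beta_f<0.08$.*

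(b) *For every $\varepsilon$ there are a polynomial $f$ of degree $d$ and two orbits whose first $d-2$ steps are $\varepsilon$-fast and start at points with $\gamma_f\beta_f>1/2$. In one orbit $z_{d-2}$ is a simple zero. In the other it has exact period two.*

**Theorem 2.** *Let $M=m(u/v)$ be an algorithm, where $m$ is a polynomial of degree $p\ge2$. Then for $d\geq 2$,*
$$\tfrac18d^{3/2}-O(d)\le\nu_M(d,a)\le4d^{3/2}+O(d),$$
*with implied constants depending only on $M$ and $a$. More precisely:*

(a) *There is $C=C(M)$ such that, if $\deg f\le d$ and the first $n\ge4d^{3/2}+2d$ steps from $z_0$ are $d^{-Cd}$-fast, then one of $z_0,\dots,z_n$ is a zero or satisfies (1.1).*

(b) *Let $q\ge1$ be an integer and $n=q^2(q+1)$. For every $\varepsilon$ there are a polynomial $f$ of degree less than $4q^2$ and two orbits whose first $n$ steps are $\varepsilon$-fast and start at points with $\beta_f>1/\varepsilon$. In one orbit $z_n$ is a simple zero. In the other it is a fixed point of $I_f$ that is not a zero.*

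The last theorem does not assume $K_M<\infty$.

**Theorem 3.** *Let $M$ be any algorithm other than $N$, and let $0<a<1$.*

(a) *If $M(\cdot,v)$ is transcendental for some $v$, then $\nu_M(d,a)=\infty$ for all $d\ge1$.*

(b) *In all cases, $\nu_M(d,a)\ge d$ for $d\ge99$.*

**Corollary 1.** *Fix $a$ and suppose $K_M<\infty$, so that $M=m(u/v)$. Then $\nu_M(d,a)$ is $d+O(1)$, of order $d^{3/2}$, or infinite, according as $m$ is linear, a nonlinear polynomial, or transcendental.*

**Corollary 2.** *For $a\le e^{-8}$ and $d\ge99$, Newton's method is the only algorithm that minimizes $\nu_M(d,a)$.*

Define the *delay* of a condition at $z_0$ as the least $k$ for which $z_k$ is a zero or satisfies the condition. For small $\varepsilon$, the orbits ending at a zero in Theorems 1(b) and 2(b) start at approximate zeros of level $a$. Together with parts (a), this shows how little is gained in the worst case by enlarging the constants.

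**Corollary 3.** *Consider the largest delay over all approximate zeros of level $a$ of polynomials of degree at most $d$, where $d\geq2$.*

(a) *For $M$ as in Theorem 2 and condition (1.1), with any constant $t\ge t_M$ in place of $t_M$, it lies between $\frac18d^{3/2}-O(d)$ and $4d^{3/2}+O(d)$.*

(b) *For Newton's method and the condition $\gamma_f\beta_f<\alpha$, with any $\alpha\in[0.08,\,0.5]$, it lies between $d-2$ and $d-1+\kappa(a)$.*

## 3. PROOF OF THEOREM 1

We use two classical facts about a function $\varphi(w)=w+\cdots$ univalent in the unit disk. Its image contains the disk $|\xi|<1/4$ (Koebe). The $k$th Taylor coefficient of $\varphi^{-1}$ at $0$ has modulus at most $\frac1{k+1}\binom{2k}k\le4^{k-1}$ (Löwner [9]).

Call $z$ *captured* if $f$ maps some domain $U\ni z$ conformally onto a disk $|w|<\rho$ with $\rho\ge e^4|f(z)|$. The first lemma is a version of the criterion in [12, 7], with the constants that we need.

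**Lemma 3.1.** *If $z_0$ is captured, then $\gamma_f(z_0)\beta_f(z_0)<0.08$, and all its Newton iterates are captured with the same $U$ and $\rho$. The numbers $x_k=18|f(z_k)|/\rho$ satisfy*
$$x_0<\tfrac13,\qquad |f(z_{k+1})|\le x_k|f(z_k)|,\qquad x_{k+1}\le x_k^2. \tag{3.1}$$
*In particular, $z_0$ is an approximate zero of level $1/3$.*

*Proof.* Put $u=f(z_0)$, $R=\rho-|u|$ and $r=R/(4|f'(z_0)|)$. The inverse of $f|_U$ is univalent on $|w-u|<R$. Löwner's bound gives $\gamma_f(z_0)\le1/r$, so
$$\gamma_f(z_0)\beta_f(z_0)\le t:=\frac{\beta_f(z_0)}r=\frac{4|u|}R\le\frac4{e^4-1}<0.08.$$
By Koebe's theorem the disk $|z-z_0|<r$ lies in $U$, and $|f-u|<R$ on it. Hence $z_1\in U$, and Cauchy's estimates give
$$|f(z_1)|\le R\sum_{k\ge2}t^k=\frac{16|u|^2}{\rho-5|u|}\le\frac{18|u|^2}\rho.$$
Since $18e^{-4}<1/3$, the argument can be repeated at $z_1,z_2,\dots$. $\square$

The next lemma shows that a fast step from a point that is not captured requires a critical value of about the size of the residual.

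**Lemma 3.2.** *Let $u=f(z)\ne0$, and suppose that the annulus*
$$\Omega=\{w:e^{-4}|u|<|w|<e^4|u|\}$$
*contains no critical value of $f$. Then $z$ is captured or $|f(N_f(z))|\ge e^{-4}|u|$.*

*Proof.* Let $V$ be the component of $f^{-1}(\Omega)$ containing $z$. Then $f:V\to\Omega$ is an unbranched covering of some finite degree $\mu$.

Suppose $\mu=1$. Each circle $|w|=s$ in $\Omega$ lifts to a Jordan curve in $V$ on which $f$ is injective. By the argument principle, $f$ maps the interior of this curve conformally onto $|w|<s$. These interiors increase with $s$, and their union shows that $z$ is captured.

Suppose $\mu\ge2$. Let $G$ be the lift of $s\mapsto ue^s$ on the strip $|\operatorname{Re}s|<4$, so that $f(G(s))=ue^s$ and $G(0)=z$. If $G(s)=G(s')$, then $s-s'\in2\pi i\mu\mathbb Z$. As $8<4\pi$, the function $G$ is univalent on $|s|<4$. By Koebe's theorem its image contains the open disk about $z$ of radius $|G'(0)|=\beta_f(z)$. On this disk $|f|>e^{-4}|u|$, and $N_f(z)$ lies on its boundary. $\square$

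For the lower bound we consider Newton orbits $z_0,\dots,z_n$ such that
$$f'(z_k)\ne0,\qquad |f(z_{k+1})|<\varepsilon|f(z_k)|,\qquad |N_f'(z_k)|>1,\qquad 0\le k<n. \tag{3.2}$$
Since $N_f'=ff''/f'^2$, the last inequality implies $\gamma_f(z_k)\beta_f(z_k)>1/2$. It also implies $(N_f^n)'(z_0)\ne0$. By the implicit function theorem, such an orbit is therefore *stable*: for every polynomial $\tilde f$ of the same degree close to $f$, and every $y$ close to $z_n$, there is an $n$-step Newton orbit of $\tilde f$ that ends at $y$ and satisfies (3.2).

**Lemma 3.3.** *For $2\le j\le d$ there is a polynomial $f(z)=z^jQ(z)$ of degree $d$, with $Q(0)\ne0$, that has a Newton orbit of $d-j$ steps ending at $0$ and satisfying (3.2).*

*Proof.* For $j=d$ take $f=z^d$. Suppose the assertion holds for some $j\ge3$, and put $f_t(z)=z^{j-1}(z-t)Q(z)$. As $t\to0$,
$$\frac{f_t(tx)}{t^jQ(0)}\longrightarrow\phi(x)=x^{j-1}(x-1).$$
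Hence, locally uniformly away from the critical points of $\phi$,
$$\frac{N_{f_t}(tx)}t\longrightarrow N_\phi(x)=\frac{x\,\big((j-1)x-(j-2)\big)}{jx-(j-1)}.$$
The point $x^*=(j-2)/(j-1)$ is neither a zero nor a critical point of $\phi$. We have $N_\phi(x^*)=0$ and $|N_\phi'(x^*)|=(j-1)(j-2)\ge2$.

By Hurwitz's theorem there is $y=t(x^*+o(1))$ with $N_{f_t}(y)=0$, and the step $y\mapsto0$ satisfies (3.2) for small $t\neq0$. By stability, it is preceded by $d-j$ steps satisfying (3.2). This proves the assertion for $j-1$. $\square$

*Proof of Theorem 1.* (a) Put $u_k=|f(z_k)|$. We may assume $u_{d-1}>0$. The $d$ intervals
$$(e^{-4}u_k,\,e^4u_k)\quad(0\le k\le d-2),\qquad [0,\,e^4u_{d-1})$$
are disjoint. Since $f$ has at most $d-1$ critical values, one of these intervals contains the modulus of none of them.

If it is the last interval, then $f$ is an unbranched covering over the disk $|w|<e^4u_{d-1}$, so $z_{d-1}$ is captured. If it has index $k\le d-2$, then $z_k$ is captured by Lemma 3.2, because $u_{k+1}<e^{-4}u_k$. In either case Lemma 3.1 gives the assertion.

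(b) Take $f=z^2Q$ from Lemma 3.3 and put $f_t=(z^2-t^2)Q$. As $t\to0$, the map $N_{f_t}(tx)/t$ tends to $(x+1/x)/2$, which has the cycle $\pm i/\sqrt3$ with multiplier $4$. So $N_{f_t}$ has a point of exact period two that tends to $0$ with $t$. Apply stability once with this point as endpoint and once with the simple zero $t$.

The upper bound on $\nu_N$ follows by applying (a) to $z_{\kappa(a)}$. The lower bound follows from (b) with $\varepsilon=a^{2^d}$. $\square$

## 4. PROOF OF THEOREM 2

When $m$ is nonlinear, a fast step can also be a long jump from the vicinity of one zero to that of another. We count such steps on a tree that records how the zeros cluster. Trees of this general kind are familiar from the study of degenerating polynomials (cf. [4]).

For part (a) we may assume that $f$ is monic, since $I_f$, $\beta_f$ and $\gamma_f$ do not change when $f$ is multiplied by a constant. List its zeros $\zeta_j$ with multiplicity. There are at most $d$ of them.

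In a rooted tree, $i\wedge j$ denotes the lowest common ancestor of the leaves $i$ and $j$. If the leaves are the indices of the zeros, $D_X$ denotes the diameter of the set of zeros below the vertex $X$.

**Lemma 4.1.** *There is a rooted binary tree whose leaves are the indices of the zeros, such that*
$$D_{i\wedge j}/d\le|\zeta_i-\zeta_j|\le D_{i\wedge j},\qquad i\ne j.$$

*Proof.* Given a group of zeros of diameter $D>0$, project it orthogonally onto the line through two of its points at distance $D$. Some gap between consecutive projections has length at least $D/d$. Split the group there. If $D=0$, split it arbitrarily. Continue until single indices remain. $\square$

For $t\geq0$ put
$$F_i(t)=\prod_j\max\{t,|\zeta_i-\zeta_j|\}.$$
Comparing factor by factor gives
$$F_i(t)\le F_i(\lambda t)\le\lambda^dF_i(t)\quad(\lambda\ge1),\qquad F_{i'}(t)\le2^dF_i(t)\quad(|\zeta_i-\zeta_{i'}|\le t). \tag{4.1}$$
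In the same way, if $\zeta_i$ is a zero nearest to $z$, then
$$2^{-d}F_i(|z-\zeta_i|)\le|f(z)|\le2^dF_i(|z-\zeta_i|). \tag{4.2}$$

We introduce three kinds of *labels*, each with a *size*:

- an inner vertex $X$, of size $F_{i(X)}(D_X)$, where $i(X)$ is a fixed leaf below $X$;
- a leaf $i$, of size $F_i(1)$;
- a pair $(i,X)$ with $X$ an inner vertex above $i$, of size $F_i(D_X^{1/p})$.

**Lemma 4.2.** *There is $B=B(M)>0$ with the following property. Let $z\mapsto z^+$ be a $4^{-d}$-fast step, where $z$ is not a zero and does not satisfy (1.1). Let $\zeta_i$ and $\zeta_{i^+}$ be zeros nearest to $z$ and $z^+$. Then $|f(z)|$ is within a factor $d^{Bd}$ of the size of some label. This label is an inner vertex, the leaf $i$, or the pair $(i,i\wedge i^+)$, and in the last case $i\ne i^+$.*

*Proof.* Put $\delta=|z-\zeta_i|$, $h=f(z)/f'(z)$ and $L=d^A$. The exponent $A$ will be large and will depend only on $M$. Constants in $O(\cdot)$ depend only on $M$, and not on $A$. Because $d\ge2$, a large $A$ makes $d/L$ and $d^p/L^{p-1}$ as small as we wish, uniformly in $d$.

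*Case 1: $\delta/L\le|\zeta_i-\zeta_j|\le L\delta$ for some $j$.* For $X=i\wedge j$ we have $\delta/L\le D_X\le dL\delta$. By (4.1) and (4.2), the label $X$ will do.

*Case 2: $1/L\le\delta\le L$.* By the same inequalities, the label $i$ will do.

Assume from now on that neither case holds. Every index $j$ is then either *near*, meaning $|\zeta_i-\zeta_j|<\delta/L$, or *far*, meaning $|\zeta_i-\zeta_j|>L\delta$. Let $\mu\ge1$ be the number of near indices. The quotient $(z-\zeta_i)/(z-\zeta_j)$ is $1+O(1/L)$ for near $j$ and $O(1/L)$ for far $j$. Summing over $j$ gives $(z-\zeta_i)/h=\mu+O(d/L)$. Therefore
$$\frac\delta{2d}\le|h|\le2\delta,\qquad y_j:=\frac h{z-\zeta_j}=\begin{cases}1/\mu+O(d/L),&j\text{ near},\\ O(1/L),&j\text{ far}.\end{cases} \tag{4.3}$$

*Case 3: $\delta<1/L$.* We show that this cannot occur. Here $m(h)=-h(1+O(1/L))$, so
$$\frac{z^+-\zeta_j}{z-\zeta_j}=1-y_j\,(1+O(1/L)).$$
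If $\mu\ge2$, each of these quotients has modulus greater than $1/4$, and the step is not $4^{-d}$-fast.

If $\mu=1$, then $|y_i|\le2$ and $\sigma:=\sum_{j\ne i}|y_j|=O(d/L)$. Comparing coefficients of $\xi^k$ in $f(z+\xi h)=f(z)\prod_j(1+\xi y_j)$ gives
$$\left|\frac{f^{(k)}(z)\,h^{k-1}}{k!\,f'(z)}\right|\le2\sigma^{k-1}+\sigma^k\le(3\sigma)^{k-1},\qquad k\ge2.$$
Thus $(\gamma_f(z)+1)\beta_f(z)\le3\sigma+2/L<t_M$, contrary to the hypothesis.

*Case 4: $\delta>L$.* Let $\eta$ be the modulus of the leading coefficient of $m$, and put $\ell=|z^+-z|=|m(h)|$. By (4.3), $|h|\ge L/(2d)$ is large. Hence
$$\frac\eta2\left(\frac\delta{2d}\right)^p\le\ell\le2\eta(2\delta)^p, \tag{4.4}$$
and in particular $\ell\ge6\delta$. Since the step is $4^{-d}$-fast, some $j$ satisfies
$$|z^+-\zeta_j|\le\tfrac14|z-\zeta_j|\le\tfrac14\big(\ell+|z^+-\zeta_j|\big).$$
It follows that $|z^+-\zeta_{i^+}|\le|z^+-\zeta_j|\le\ell/3$, and so
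$$\ell/2\le|\zeta_i-\zeta_{i^+}|\le3\ell/2.$$
Thus $i\ne i^+$. By Lemma 4.1 and (4.4), $D_{i\wedge i^+}^{1/p}$ is within a factor $d^{O(1)}$ of $\delta$. By (4.1) and (4.2), the label $(i,i\wedge i^+)$ will do. $\square$

There may be about $d^2/2$ labels, but a single orbit cannot use them all. The proof of the following combinatorial fact is in the appendix.

**Lemma 4.3.** *Let $i_0,\dots,i_n$ be leaves of a rooted binary tree with at most $d$ leaves. Suppose that all but at most $2d-1$ of the steps $i_k\to i_{k+1}$ are designated as regular. Assume that $i_k\ne i_{k+1}$ for each regular step, and that different regular steps have different pairs $(i_k,i_k\wedge i_{k+1})$. Then $n<4d^{3/2}+2d$.*

We turn to the lower bound. With a view to Theorem 3, in Lemmas 4.4 and 4.6 we let $M$ be any algorithm that is a polynomial in $u$ of degree $p\ge2$. Its leading coefficient is $c_p(v)$, as in (2.1).

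**Lemma 4.4.** *Let $P$ be a polynomial, and let $b_i$ be distinct simple zeros of $P$ such that $v_i=P'(b_i)$ satisfies $c_p(v_i)\ne0$. Let $i_0,\dots,i_n$ be indices with $i_k\ne i_{k+1}$, and put*
$$H_k=\frac{|b_{i_{k+1}}-b_{i_k}|}{|c_p(v_{i_k})|},\qquad 0\le k<n.$$
*Suppose that $H_{k+1}<\varepsilon^pH_k$ for $0\le k<n-1$. Then, for large $T$, the polynomial $f(z)=TP(z/T)$ has two orbits of $n$ steps with the properties listed in Theorem 2(b).*

*Proof.* All limits are taken as $T\to\infty$. We first choose $z_n$. With $i=i_n$, we have
$$M\big(f(Tb_i+\xi),f'(Tb_i+\xi)\big)\longrightarrow M(v_i\xi,v_i)$$
locally uniformly in $\xi$. The limit is a polynomial of degree $p\ge2$ with a simple zero at $0$, so it has a zero $\xi_0\ne0$. By Hurwitz's theorem, $I_f$ has a fixed point $Tb_i+\xi_0+o(1)$, at which $f$ tends to $v_i\xi_0\ne0$. Let $z_n$ be either this point or the simple zero $Tb_i$. In both cases $z_n/T\to b_{i_n}$ and $f(z_n)$ is bounded.

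Suppose that $z_{k+1}$ has been chosen with $z_{k+1}/T\to b_j$, where $j=i_{k+1}$. Put $i=i_k$, choose $\omega$ with $c_p(v_i)\omega^p=b_j-b_i$, and set
$$Z(x)=Tb_i+T^{1/p}\omega x/v_i.$$
Locally uniformly in $x$, we have $Z(x)/T\to b_i$, $f'(Z(x))\to v_i$ and $T^{-1/p}f(Z(x))\to\omega x$. The terms of $M$ of degree less than $p$ contribute $o(T)$, so
$$\frac{I_f(Z(x))-z_{k+1}}T\longrightarrow(b_j-b_i)(x^p-1).$$
Hurwitz's theorem gives $z_k=Z(1+o(1))$ with $I_f(z_k)=z_{k+1}$. This point satisfies
$$z_k/T\to b_{i_k},\qquad |f(z_k)|\sim(TH_k)^{1/p},\qquad \beta_f(z_k)\to\infty.$$
Descending induction on $k$ produces the two orbits. By the hypothesis on $H_k$ and the boundedness of $f(z_n)$, all their steps are $\varepsilon$-fast for large $T$. $\square$

The next lemma supplies a long sequence of indices. It is also proved in the appendix.

**Lemma 4.5.** *Let $q\ge1$ and $n=q^2(q+1)$. On a set of $2q^2$ indices there are real numbers $w_i$, distinct real numbers $s_i$, and a sequence $i_0,\dots,i_n$ with $i_k\ne i_{k+1}$, such that*
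$$w_{i_k}+\max\{s_{i_k},s_{i_{k+1}}\},\qquad 0\le k<n, \tag{4.5}$$
*is strictly decreasing in $k$.*

**Lemma 4.6.** *If $c_p$ is nonconstant, then the assertion of Theorem 2(b) holds for $M$.*

*Proof.* The function $|c_p|$ takes every positive value on $\mathbb C\setminus\{0\}$. Otherwise, by connectedness, $c_p$ or $1/c_p$ would be bounded and hence constant.

Take the data of Lemma 4.5 and a number $\Theta>1$. Put $b_i=\Theta^{s_i}$ and choose $v_i\ne0$ with $|c_p(v_i)|=\Theta^{-w_i}$. Hermite interpolation gives a polynomial $P$ of degree less than $4q^2$ with $P(b_i)=0$ and $P'(b_i)=v_i$ for all $i$.

As $\Theta\to\infty$, $H_k$ is asymptotic to $\Theta$ raised to the power (4.5). So the hypothesis of Lemma 4.4 holds once $\Theta$ is large. Fix such a $\Theta$ and apply that lemma. $\square$

*Proof of Theorem 2.* (a) Take $C=2B+2$, so that $d^{-Cd}\le4^{-d}$. Suppose that none of $z_0,\dots,z_n$ is a zero or satisfies (1.1). Choose a nearest zero $\zeta_{i_k}$ for each $z_k$, and label the $n$ steps by Lemma 4.2.

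Two steps with the same label would start with residuals within a factor $d^{2Bd}$ of each other. This is impossible, since every step is $d^{-Cd}$-fast. Hence at most $2d-1$ steps are labeled by an inner vertex or a leaf, and the others may be designated as regular in Lemma 4.3. That lemma gives $n<4d^{3/2}+2d$, a contradiction.

(b) Here $c_p(v)$ is a nonzero multiple of $v^{-p}$, so Lemma 4.6 applies.

We have $a^{2^k}\le d^{-Cd}$ for some $k=O(\log d)$. Applying (a) to $z_k$ gives the upper bound on $\nu_M$. For $d\geq3$, part (b) with $\varepsilon=a^{2^n}$ gives
$$\nu_M(d,a)>q^2(q+1),\qquad q=\left\lfloor\tfrac12\sqrt{d+1}\right\rfloor, \tag{4.6}$$
which is the lower bound. $\square$

## 5. PROOF OF THEOREM 3

(a) Let $f(z)=vz$, with $v$ as in the hypothesis. Then $I_f(z)=z+M(vz,v)$ is a transcendental entire function. By Picard's theorem, at most one value has only finitely many preimages under $I_f$. Call such a value exceptional.

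Rosenbloom's theorem states that the second iterate of a transcendental entire function has infinitely many fixed points (see [1]). Given $n$ and $\varepsilon$, choose a nonzero, nonexceptional periodic point $z_n$. The preimages of a nonexceptional value form an infinite set without finite accumulation points. We can therefore choose nonexceptional points $z_{n-1},\dots,z_0$ successively, with
$$I_f(z_k)=z_{k+1},\qquad |z_k|\ge|z_{k+1}|/\varepsilon.$$
For $\varepsilon=a^{2^n}$ the point $z_0$ passes the $n$-step test, but its residuals do not tend to zero.

(b) By (a), we may assume that $M(\cdot,v)$ is a polynomial for every $v$. The coefficients $c_k$ that do not vanish identically have only countably many zeros altogether. Evaluating at a point $v$ outside this set shows that there are only finitely many such coefficients. Thus $M$ is a polynomial in $u$ of some degree $p\ge2$.

If $c_p$ is nonconstant, Lemma 4.6 gives (4.6). For $d\ge99$ we have $q\ge5$, and then $q^2(q+1)\ge4(q+1)^2>d$.

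If $c_p$ is constant, apply Lemma 4.4 to $P(z)=\prod_{i=1}^d(z-\Theta^{-i})$, with $b_i=\Theta^{-i}$ and the sequence $1,2,\dots,d$. Here $H_{k+1}/H_k=1/\Theta$. For large $\Theta$ we obtain $d-1$ arbitrarily fast steps ending at a fixed point that is not a zero. Hence $\nu_M(d,a)\ge d$. $\square$

## 6. DISCUSSION

The definition of $\nu_M$ allows the certified level to be worse than the observed one. For Newton's method the loss is small after a few more steps. Let $j=d-1+\kappa(a)$, and suppose that $z_0$ passes the $n$-step test at level $a$ for some $n>j$. Then $z_j$ is a zero or is captured. In the second case, (3.1) applied from $z_j$ on gives $x_n\le a^{2^n-2^j}$. In both cases $z_0$ is an approximate zero of level
$$a^{1-2^{j-n}}.$$
So, for polynomials, the true regions of the kind plotted in [2] can be enclosed from both sides by finitely many Newton steps.

The restriction to one variable is necessary. Consider Newton's method for the system
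$$F_t(x,y)=(x-x^2,\ xy-t),$$
starting from $(x_0,0)$ with $x_0\ne0$ small, and measure residuals in the Euclidean norm. Writing $\theta_k=x_{k+1}/x_k$, we find
$$x_{k+1}=-\frac{x_k^2}{1-2x_k},\qquad x_{k+1}y_{k+1}=\theta_k\big(t+(1-\theta_k)x_ky_k\big).$$
For $t=0$ all $y_k$ vanish, and the orbit passes every test at level $a$ with strict inequalities if $x_0$ is small enough. By continuity it passes any prescribed $n$-step test for small $t\ne0$. But $\theta_k\to0$ forces $x_ky_k\to0$, so the residual tends to $|t|$. Thus no finite test is conclusive for two quadratic equations.

Two questions remain. We do not know whether $\nu_M(d,a)/d^{3/2}$ has a limit in Theorem 2. For algorithms that are polynomial in $u$ and have $K_M=\infty$, such as Chen's example $-u/v+u^2$, we have proved lower bounds only.

## APPENDIX

The first proof combines two standard devices: ordering subtrees by size, as in [11], and comparing the number of moves with their total length, as in bounds for parametric spanning trees [6].

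*Proof of Lemma 4.3.* Draw the tree so that at each inner vertex $X$ the left subtree has $l_X$ leaves and the right subtree has $r_X\le l_X$ leaves. Number the leaves consecutively from left to right, and call $|i_{k+1}-i_k|$ the length of a step.

The regular leftward steps with $i_k\wedge i_{k+1}=X$ start at different leaves of the right subtree of $X$. There are at most $r_X$ of them, each of length less than $2l_X$. Since $\sum_Xl_Xr_X$ counts the unordered pairs of leaves, the regular leftward steps have total length at most
$$2\sum_Xl_Xr_X\le d(d-1).$$
The steps that are not regular have total length at most $(2d-1)(d-1)$. Also $i_n-i_0\le d-1$. Hence the rightward steps have total length at most $3d(d-1)$, and all regular steps together have length at most $4d^2$.

Let $t_i$ be the number of regular steps starting at $i$. They end at different leaves, so their total length is at least the sum of the first $t_i$ terms of $1,1,2,2,3,3,\dots$. This sum is at least $t_i^2/4$. Therefore $\sum_it_i^2\le16d^2$, and the Cauchy–Schwarz inequality gives $\sum_it_i\le4d^{3/2}$. Adding the at most $2d-1$ other steps completes the proof. $\square$

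*Proof of Lemma 4.5.* Write each integer $0\le r<q^2$ as $r=qx+y$ with $0\le x,y<q$. Put $\pi_l(r)=qx$ for odd $l$ and $\pi_l(r)=y$ for even $l$. Each $\pi_l$ takes $q$ values, all in $[0,q^2)$, and
$$\pi_l(r)+\pi_{l+1}(r)=r.$$

As indices take the $q^2$ pairs $(l,b)$, where $1\le l\le q$ and $b$ is a value of $\pi_l$, together with $q^2$ further symbols $E_r$. Define
$$s_{(l,b)}=lq^2-b,\qquad w_{(l,b)}=-(l+1)q^2-b-\frac l{q+1},$$
$$s_{E_r}=(q+1)q^2-\pi_{q+1}(r),\qquad w_{E_r}=-s_{E_r}-r-1.$$
The sequence consists of the blocks
$$(1,\pi_1(r)),\ (2,\pi_2(r)),\ \dots,\ (q,\pi_q(r)),\ E_r$$
for $r=0,1,\dots,q^2-1$, followed by the single index $(1,0)$. It has $q^2(q+1)$ steps.

The value of $s$ increases within each block and decreases on leaving $E_r$. For $1\le l\le q$, the quantity (4.5) at the $l$th index of block $r$ is therefore
$$-\pi_l(r)-\pi_{l+1}(r)-\frac l{q+1}=-r-\frac l{q+1}.$$
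At $E_r$ it is $-r-1$. Thus (4.5) decreases by $1/(q+1)$ at every step. A sufficiently small perturbation makes the $s_i$ distinct and preserves the strict decrease. $\square$
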